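# A Short Convergence Proof for Barrier Frank-Wolfe

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof that the Barrier Frank-Wolfe algorithm of Krishnan, Lacoste-Julien and Sontag converges at the rate $O(k^{-1/(p+1)})$. The algorithm works on a contraction of the domain by an adaptively chosen amount $\delta$, on which the gradient has Lipschitz constant $O(\delta^{-p})$. We observe that the suboptimality multiplied by $\delta^p$ satisfies the ordinary Frank-Wolfe recurrence, with a constant that does not depend on $\delta$. The rate then follows from the usual one-line induction, with no nonlinear recurrence, differential equation or division into stages. The algorithm and the hypotheses are unchanged, and a brief addendum recovers all the explicit bounds of the original theorem.

## 1 Introduction

Marginal inference in a Markov random field can be approximated by maximizing the tree-reweighted (TRW) objective (Wainwright et al., 2005). Frank-Wolfe suits this problem (Sontag and Jaakkola, 2007), and over the marginal polytope each of its iterations costs one MAP call (Belanger et al., 2013). Its classical analysis requires a Lipschitz gradient, which the entropy terms of the objective rule out.

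Krishnan et al. (2015) overcame this by keeping the iterates in a contracted copy of the domain that grows as the optimization proceeds. Their main theorem (Thm. 3.5, with constants in Thm. D.6) gives a global rate for this method. Its proof bounds the amount of contraction below in terms of the suboptimality $h_k$ and inserts that bound into every descent step. The run then splits into three stages, the last governed by a recurrence $h_{k+1}\le h_k-a\,h_k^{p+2}$, which is solved by comparison with a differential equation.

**Contributions.** We prove the same theorem by tracking a different quantity. The Lipschitz bound $L\delta_k^{-p}$ can only increase during a run. Measuring the suboptimality in units of this bound therefore turns the whole run into a Frank-Wolfe run with fixed curvature. The lower bound on $\delta_k$ is needed only once, at the last iterate. The complete proof is App. A, and it relies on no earlier result about Frank-Wolfe.

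## 2 Background

**Frank-Wolfe (FW) Algorithm:** Let $f$ be convex on a compact convex set $\mathcal D\subset\mathbb R^n$, and let $f^*:=\inf_{\mathcal D}f$. At an iterate $x_k$, FW computes $s_k\in\arg\min_{s\in\mathcal D}\langle\nabla f(x_k),s\rangle$ and moves towards it. The suboptimality and the FW gap are
$$h_k:=f(x_k)-f^*,\qquad g_k:=\langle\nabla f(x_k),x_k-s_k\rangle .$$
Since $f$ lies above its tangent plane at $x_k$, we have $h_k\le g_k$. Distances are measured in an arbitrary norm, and gradients in its dual norm.

**TRW Objective:** Consider a pairwise model on a connected graph $(V,E)$ with log-potentials $\theta$. A point $\mu$ of the marginal polytope $\mathcal M$ has one block $\mu_c$ for each node or edge $c$. For $\rho$ in the spanning tree polytope, the negative TRW objective is
$$f(\mu)=-\langle\theta,\mu\rangle-\sum_cK_cH(\mu_c),\qquad K_{ij}=\rho_{ij},\quad K_i=1-\sum_{j:\,ij\in E}\rho_{ij},\tag{1}$$
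where $H$ is the Shannon entropy. It is convex on $\mathcal M$ (Wainwright et al., 2005).

## 3 Frank-Wolfe over Contractions of the Domain

The setting is that of Krishnan et al. (2015).

**Definition 3.1 (Contraction).** Fix $u$ in the relative interior of $\mathcal D$. For $0<\delta<1$, let $\mathcal D_\delta:=(1-\delta)\mathcal D+\delta u$.

These sets are convex, lie in the relative interior of $\mathcal D$, and grow as $\delta$ decreases.

**Problem 3.2.** Minimize a convex function $f:\mathcal D\to\mathbb R\cup\{+\infty\}$ that is finite and continuously differentiable on the relative interior of $\mathcal D$.

**Property 3.3 (Growth of the Lipschitz constant).** There are $p\ge0$ and $L>0$ such that, for every $\delta$, the gradient $\nabla f$ is $L\delta^{-p}$-Lipschitz on $\mathcal D_\delta$.

We write
$$C:=L\operatorname{diam}(\mathcal D)^2,\qquad \Delta:=f(u)-f^* .$$
The tangent plane at $u$ shows that $\Delta$ is finite.

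**Adaptive $\delta$:** Alg. 1 restates the method. The quantity $w_k$ is the negative of what Krishnan et al. call the uniform gap. Step 4 covers both plain line search and their fully corrective variant.

> **Algorithm 1: Barrier Frank-Wolfe (Krishnan et al., 2015)**
>
> Start from $\delta_{-1}=\bar\delta\in(0,\frac14]$ and $x_0\in\mathcal D_{\bar\delta}$. For $k=0,1,\dots$:
>
> 1. Compute $s_k$, $g_k$ and $w_k:=\langle\nabla f(x_k),u-x_k\rangle$. Stop if $g_k=0$.
> 2. If $4\delta_{k-1}w_k>g_k$, set $\delta_k:=\min\{g_k/(4w_k),\ \delta_{k-1}/2\}$. Otherwise set $\delta_k:=\delta_{k-1}$.
> 3. Set $d_k:=(1-\delta_k)s_k+\delta_ku-x_k$.
> 4. Choose any $x_{k+1}\in\mathcal D_{\delta_k}$ with $f(x_{k+1})\le\min_{\gamma\in[0,1]}f(x_k+\gamma d_k)$.

**Theorem 3.4 (Global convergence).** *Let $f$ be as in Problem 3.2 and satisfy Property 3.3. Let $M:=\max\{C,\bar\delta^{\,p}h_0/2\}$, and let $B\ge0$ be any upper bound on the numbers $8w_k$. The choice $B=8\Delta$ is always valid. Then every iterate of Alg. 1 satisfies*
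$$f(x_k)-f^*\le\max\left\{\frac{8M}{\bar\delta^{\,p}(k+4)},\ \left(\frac{8MB^p}{k+4}\right)^{\frac1{p+1}}\right\}=O\!\left(k^{-\frac1{p+1}}\right).$$

The proof, in App. A, combines two facts. Step 2 makes $\delta_k$ small enough to preserve half of the FW gap, which gives $\delta_k^ph_k=O(1/k)$. It also never makes $\delta_k$ much smaller than that requires, which gives $h_k<B\delta_k$ once $\delta$ has changed. Eliminating $\delta_k$ yields the theorem. App. B derives the stage-by-stage bounds of the original Thm. D.6.

**Application to the TRW Objective:** Let $u$ be the marginal vector of the uniform distribution, and let $m$ be the largest number of states of a node or edge. The function (1) satisfies the hypotheses with $p=1$, $C\le16m|V|$ and $B=16\sum_c\|\theta_c\|_\infty$ (App. C). With an exact MAP oracle, the error after $k$ calls is therefore $O(k^{-1/2})$.

## 4 Related Work

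The closest work is Krishnan et al. (2015), which contains the only earlier proof of the theorem that we know of. The two consequences of step 2 that we use are theirs (Lemmas D.2 and D.4), and we rederive both. The rescaling removes the need for their comparison lemma (Lemma D.5) and their three stages. A single tangent inequality replaces their bound on the uniform gap (Lemma D.3).

Our induction is the standard one for FW (Jaggi, 2013), with the step size that Lacoste-Julien et al. (2013, Thm. C.1) use for an oracle attaining a fixed fraction of the gap. Dividing the error by a non-decreasing Lipschitz estimate is a device from the analysis of backtracking in proximal gradient methods (Beck and Teboulle, 2009). Our contribution is to apply it to the growing domains of Alg. 1.

Later analyses of FW without a Lipschitz gradient assume a uniformly continuous gradient (Xu, 2017) or a form of self-concordance (Dvurechensky et al., 2020; Zhao and Freund, 2020; Carderera et al., 2021). Property 3.3 implies neither.

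## 5 Discussion

The power law in Property 3.3 matters only in the last line of the proof. Suppose instead that $\nabla f$ is $\Lambda(\delta)$-Lipschitz on $\mathcal D_\delta$, for any positive non-increasing function $\Lambda$. Replacing $\delta^p$ by $1/\Lambda(\delta)$ and $L$ by $1$, both in App. A and in the definition of $M$, gives $h_k\le8M\Lambda(\delta_k)/(k+4)$. Take $B>0$. If $h_k>\epsilon$, then $\delta_k\ge\min\{\bar\delta,\epsilon/B\}$ by (5) below. Hence $h_k\le\epsilon$ as soon as
$$k+4\ge\frac{8M}{\epsilon}\,\Lambda\big(\min\{\bar\delta,\epsilon/B\}\big).$$
Alg. 1 thus converges however fast the Lipschitz constant grows near the boundary.

## References

A. Beck and M. Teboulle. A fast iterative shrinkage-thresholding algorithm for linear inverse problems. *SIAM J. Imaging Sciences*, 2009.

D. Belanger, D. Sheldon, and A. McCallum. Marginal inference in MRFs using Frank-Wolfe. *NIPS Workshop on Greedy Optimization, Frank-Wolfe and Friends*, 2013.

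A. Carderera, M. Besançon, and S. Pokutta. Simple steps are all you need: Frank-Wolfe and generalized self-concordant functions. In *NeurIPS*, 2021.

P. Dvurechensky, P. Ostroukhov, K. Safin, S. Shtern, and M. Staudigl. Self-concordant analysis of Frank-Wolfe algorithms. arXiv:2002.04320, 2020.

M. Jaggi. Revisiting Frank-Wolfe: Projection-free sparse convex optimization. In *ICML*, 2013.

R. G. Krishnan, S. Lacoste-Julien, and D. Sontag. Barrier Frank-Wolfe for marginal inference. In *NIPS*, 2015. arXiv:1511.02124.

S. Lacoste-Julien, M. Jaggi, M. Schmidt, and P. Pletscher. Block-coordinate Frank-Wolfe optimization for structural SVMs. In *ICML*, 2013.

D. Sontag and T. Jaakkola. New outer bounds on the marginal polytope. In *NIPS*, 2007.

M. J. Wainwright, T. S. Jaakkola, and A. S. Willsky. A new class of upper bounds on the log partition function. *IEEE Trans. Information Theory*, 2005.

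H.-K. Xu. Convergence analysis of the Frank-Wolfe algorithm and its generalization in Banach spaces. arXiv:1710.07367, 2017.

R. Zhao and R. M. Freund. Analysis of the Frank-Wolfe method for convex composite optimization involving a logarithmically-homogeneous barrier. arXiv:2010.08999, 2020.

## A Proof of Global Convergence

*Proof of Theorem 3.4.* An iterate at which the algorithm stops is optimal, so we consider only indices with $g_k>0$. By construction, $\delta_k>0$ and $h_k$ are non-increasing. Convexity gives $w_k\le f(u)-f(x_k)\le\Delta$, so $B=8\Delta$ is a valid choice.

**The rescaled error.** Both branches of step 2 ensure $\delta_kw_k\le g_k/4$. As $\delta_k\le\frac14$,
$$\langle\nabla f(x_k),d_k\rangle=-(1-\delta_k)g_k+\delta_kw_k\le-\frac{g_k}2\le-\frac{h_k}2 .$$
The segment from $x_k$ to $x_k+d_k$ lies in $\mathcal D_{\delta_k}$. By Property 3.3, the derivative of $\gamma\mapsto f(x_k+\gamma d_k)$ is therefore at most $-h_k/2+\gamma C\delta_k^{-p}$. Integrating and using step 4,
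$$h_{k+1}\le\Big(1-\frac\gamma2\Big)h_k+\frac{\gamma^2C}{2\delta_k^p}\qquad\text{for all }\gamma\in[0,1].\tag{2}$$
Put $z_k:=\delta_k^ph_k$. Multiplying (2) by $\delta_k^p$ and using $\delta_{k+1}\le\delta_k$ gives
$$z_{k+1}\le\Big(1-\frac\gamma2\Big)z_k+\frac{\gamma^2C}2\qquad\text{for all }\gamma\in[0,1].\tag{3}$$
It follows by induction that
$$z_k\le\frac{8M}{k+4}.\tag{4}$$
Indeed, $z_0\le2M$, and with $r=k+4$ and $\gamma=4/r$,
$$z_{k+1}\le\Big(1-\frac2r\Big)\frac{8M}r+\frac{8M}{r^2}=\frac{8M(r-1)}{r^2}\le\frac{8M}{r+1}.$$

**Removing the scale.** For every $k$,
$$\delta_k=\bar\delta\qquad\text{or}\qquad h_k<B\delta_k.\tag{5}$$
To see this, suppose $\delta_k\ne\bar\delta$, and let $j\le k$ be the last iteration that changed $\delta$. Then $4\delta_{j-1}w_j>g_j>0$, so both terms of the minimum in step 2 exceed $g_j/(8w_j)$. Hence $h_k\le h_j\le g_j<8w_j\delta_j\le B\delta_k$.

In the first case of (5), $h_k=z_k/\bar\delta^{\,p}$. In the second, $h_k^{p+1}\le B^pz_k$. In either case (4) gives the theorem. $\square$

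## B Recovering the Stage-by-Stage Constants

Theorem 3.4 does not depend on this section, which checks that none of the original explicit bounds is lost. Assume $B,C>0$ and write
$$\kappa:=C/\bar\delta^{\,p},\qquad\tau:=B\bar\delta,\qquad F:=\max\{CB^p,\tau^{p+1}\}.$$
Let $k_0$ be the first index with $h_k\le\max\{\tau,2\kappa\}$, and let $k_1\ge k_0$ be the first with $h_k\le\tau$.

**Corollary B.1 (Explicit bounds).** *Under the hypotheses of Theorem 3.4:*

1. *If $h_k\ge\tau$, then $h_k\le2^{-k}h_0+\kappa$.*
2. *If $\tau\le h_k\le2\kappa$, then $h_k\le8\kappa/(k-k_0+4)$.*
3. *If $h_k\le\tau$, then $h_k^{p+1}\le F\big/\big(1+\frac{p+1}8(k-k_1)\big)$.*

*Moreover, $k_0\le\max\{0,\lceil\log_2(h_0/\kappa)\rceil\}$ and $k_1\le k_0+\max\{0,\lceil8\kappa/\tau\rceil-4\}$.*

This contains Thm. D.6 of Krishnan et al. (2015), and improves their $\max\{8,p+2\}$ in item 3 to $8$.

*Proof.* If $h_k\ge\tau$, then (5) forces $\delta_k=\bar\delta$, so $h_k=z_k/\bar\delta^{\,p}$. Item 1 follows because (3) with $\gamma=1$ reads $z_{j+1}-C\le(z_j-C)/2$. In item 2 we have $z_{k_0}\le2C$, so the induction for (4) can start at $k_0$ with $M=C$.

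At the index stated as the bound on $k_0$, item 1 excludes $h_k>\max\{\tau,2\kappa\}$. If $\tau\ge2\kappa$, then $k_1=k_0$. Otherwise, item 2 excludes $h_k>\tau$ at $k=k_0+\lceil8\kappa/\tau\rceil-4$.

For item 3, assume $h_k>0$ and let $k_1\le j<k$. Both cases of (5) give $h_j\le B\delta_j$, so $C\delta_j^{-p}\le Fh_j^{-p}$. Put $t:=h_j^{p+1}/(8F)\le\frac18$. Taking $\gamma=4t$ in (2) gives $h_{j+1}\le(1-t)h_j$. Since $(1-t)^{-(p+1)}\ge1+(p+1)t$,
$$\frac F{h_{j+1}^{p+1}}\ge\frac F{h_j^{p+1}}+\frac{p+1}8 .$$
Sum over $j$ and use $h_{k_1}^{p+1}\le F$. $\square$

## C Constants for the TRW Objective

For completeness we verify the constants of Sec. 3, following Krishnan et al. (2015, App. E). We use the norm $\max_c\|\mu_c\|_1$, in which $\operatorname{diam}(\mathcal M)\le2$. Its dual norm is $\sum_c\|\cdot\|_\infty$. The point $u$ is the average of the vertices of $\mathcal M$, so it lies in the relative interior.

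**Lemma C.1 (TRW constants).** *The function (1) has Property 3.3 with $p=1$ and $L=4m|V|$, and it satisfies $\Delta\le2\sum_c\|\theta_c\|_\infty$.*

*Proof.* The partial derivative of $f$ in the coordinate $\mu_c(x_c)$ is $-\theta_c(x_c)+K_c(1+\log\mu_c(x_c))$. On $\mathcal M_\delta$ every coordinate is at least $\delta/m$, and the logarithm is $(m/\delta)$-Lipschitz on $[\delta/m,1]$. So $\nabla f$ has Lipschitz constant at most $(m/\delta)\sum_c|K_c|$ there. Since $\sum_{ij\in E}\rho_{ij}=|V|-1$, we have $\sum_c|K_c|\le|V|+3(|V|-1)\le4|V|$.

At $u$, the gradient of each entropy term is constant on its block, and is therefore orthogonal to $\mu_c-u_c$. For every $\mu\in\mathcal M$, convexity then gives
$$f(u)-f(\mu)\le\langle\nabla f(u),u-\mu\rangle=\langle\theta,\mu-u\rangle\le2\sum_c\|\theta_c\|_\infty.\qquad\square$$
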